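# Sharp limits on the implicit trust-region method with the Newton model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The implicit trust region of Baker, Absil and Gallivan is the set of all steps that pass the trust-region ratio test. We determine how few iterations can suffice to reach a gradient of norm ε when every step is chosen freely in this set, with complete knowledge of the objective function. The setting is $\mathbb R^n$, $n\ge3$, with the Newton model and a Cauchy-type decrease condition. Suppose that the initial optimality gap and the derivatives of orders $2,\dots,p+1$ are bounded by one. Then the worst-case length of the best sequence of steps is of order $\varepsilon^{-2}$ for $p=1$, of order $\varepsilon^{-3/2}$ for $p=2$, and of order $\varepsilon^{-4/3}$ for every $p\ge3$. The lower bounds hold for every positive constant in the decrease condition. The upper bounds are existence results, and hold when that constant is small enough. We also give a single infinitely smooth function of three variables, bounded below, on which the gradient at the $k$th iterate of every such sequence has norm at least a constant times $k^{-3/4}(\log k)^{-2}$.

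*Keywords:* trust-region methods, implicit trust region, Newton's method, worst-case complexity, lower bounds

## 1. Introduction

A trust-region method accepts a step when the objective function decreases by at least a fixed fraction of the decrease predicted by a quadratic model. The many variants of the method differ mostly in how they propose steps to this test; see Conn et al. (2000), and Absil et al. (2007) for the Riemannian setting.

Baker et al. (2008) took the test itself as the definition of the trust region. Their Implicit Riemannian Trust-Region (IRTR) method may take any step that would be accepted, and it may evaluate the objective function repeatedly while searching for one. They proved that the gradient tends to zero whenever the steps satisfy a Cauchy-type decrease condition. This paper asks how much can be gained from the freedom that their theorem leaves. We allow the steps to be chosen in the best possible way, with unlimited knowledge of the objective function, and we count only the steps.

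The known lower bounds for finding a point with gradient norm at most ε do not answer this question. Cartis et al. (2010) construct slow examples for particular algorithms. Cartis et al. (2017) obtain the bound $\varepsilon^{-3/2}$, for Lipschitz Hessians, over a class of methods whose steps solve suitably perturbed Newton equations; the hard function depends on the method. Carmon et al. (2020) prove that every algorithm needs order $\varepsilon^{-(p+1)/p}$ evaluations when the $p$th derivative is Lipschitz, and Zhou (2026) gives sharp bounds for first-order algorithms. These last results need a dimension that grows as ε decreases. They also rest on hiding information, so they do not limit a method that can inspect the whole function within one iteration.

The closest earlier argument is that of Jarre (2013). He shows that piecewise linear descent paths on Nesterov's Chebyshev–Rosenbrock function need a number of segments that is exponential in the dimension. That result concerns approaching the minimizer rather than making the gradient small; see Cartis et al. (2013). Moreover, a trust-region step need not descend along its whole length. It may jump over a ridge.

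As for upper bounds, order $\varepsilon^{-3/2}$ is attained with the Newton model by cubic regularization (Nesterov and Polyak (2006)) and by a trust-region method (Curtis et al. (2017)). Regularized Taylor models of degree $p$ attain $\varepsilon^{-(p+1)/p}$ (Birgin et al. (2017)). For Lipschitz third derivatives, the cutting-plane method of Hinder (2018) attains $\varepsilon^{-4/3}$ up to a logarithm and a dimension factor. The steps of the last two methods need not pass the ratio test for the Newton model.

We work in $\mathbb R^n$, $n\ge3$, with the Newton model and with bounded derivatives of orders $2,\dots,p+1$. We prove that the shortest sequence of IRTR steps satisfying the decrease condition has worst-case length
$$\Theta\big(\varepsilon^{-(q+1)/q}\big),\qquad q=\min\{p,3\}.$$
The lower bound holds for every positive constant in the decrease condition, and the upper bound for every sufficiently small one. Thus, for $p=3$, the implicit trust region of a *quadratic* model contains paths that match the complexity of third-order methods. For $p\ge4$, no choice of steps can match the Taylor methods of degree $p$, even in dimension three. To our knowledge, both conclusions are new.

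The hard functions are helical valleys, a shape familiar from the test problem of Fletcher and Powell (1963). The upper bound uses the fact that a function with bounded fourth derivative is nearly cubic along a line. Carmon et al. (2017) used this fact to accelerate gradient methods.

Section 2 defines the steps that are allowed. Section 3 proves the lower and upper bounds. Section 4 applies the results to particular methods.

## 2. Paths in the Implicit Trust Region

This section recalls the IRTR method and defines the quantity to be estimated. The manifold is $\mathbb R^n$ with its usual inner product and the retraction $R_x(\eta)=x+\eta$. Derivatives are measured in the operator norm.

Let $f$ be a nonconstant $C^2$ function that is bounded below. Write $g=\nabla f$, and assume that
$$L_f=\sup_x\|\nabla^2f(x)\|$$
is finite. The predicted and actual decreases of a step η at $x$ are
$$\operatorname{pred}_x(\eta)=-g(x)^T\eta-\tfrac12\eta^T\nabla^2f(x)\eta,\qquad \operatorname{ared}_x(\eta)=f(x)-f(x+\eta).$$
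Their ratio is $\rho_x(\eta)=\operatorname{ared}_x(\eta)/\operatorname{pred}_x(\eta)$. For a fixed $\rho'\in(0,1)$, the implicit trust region at $x$ is $\{\eta:\rho_x(\eta)\ge\rho'\}$.

**Definition 2.1 (Admissible Path)** Let $c>0$. A step η at $x$ is *$c$-admissible* if $\operatorname{pred}_x(\eta)>0$ and
$$\rho_x(\eta)\ge\rho',\qquad \operatorname{pred}_x(\eta)\ge c\,\frac{\|g(x)\|^2}{L_f}.\tag{2.1}$$
A *$c$-admissible path* is a finite sequence of points joined by such steps. Its *drop* is the total decrease of $f$, and its *span* is the distance between its endpoints.

Admissibility is unchanged by rescaling $f$ or $x$. Throughout the paper,
$$a=\tfrac12(1-\rho').$$
The following standard estimate is an explicit form of (Baker et al., 2008, Lemma 3.1).

**LEMMA 2.1 (GRADIENT STEP)** Let $G=\|g(x)\|>0$, $0<t\le a$, and $\eta=-t\,g(x)/L_f$. Then $\operatorname{pred}_x(\eta)$ and $\operatorname{ared}_x(\eta)$ are both at least $\frac34tG^2/L_f$, and $\rho_x(\eta)\ge\rho'$.

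*Proof.* Both quantities differ from $tG^2/L_f$ by at most $\frac12t^2G^2/L_f$, and $t\le\frac12$. Their difference is therefore at most $t^2G^2/L_f\le\frac43t\operatorname{pred}_x(\eta)\le(1-\rho')\operatorname{pred}_x(\eta)$. □

The global convergence theorem (Baker et al., 2008, Theorem 3.3) assumes that
$$\operatorname{pred}_x(\eta)\ge c_1G\min\{\Delta_x,\,G/\beta_H\}.\tag{2.2}$$
Here $\beta_H$ bounds the model Hessians, and $\Delta_x$ is the distance along $-g(x)$ to the first exit from the implicit trust region. Take $\beta_H=L_f$. Lemma 2.1 gives $\Delta_x\ge aG/L_f$. Hence (2.2) implies the second condition in (2.1) with $c=ac_1$, and that condition implies (2.2) with $c_1=c$. Up to the value of the constant, the admissible steps are exactly the steps covered by that theorem.

**Definition 2.2 (Optimal Iteration Count)** Let $\mathcal F_p^n$ be the set of pairs $(f,x_0)$, with $f\in C^{p+1}(\mathbb R^n)$ nonconstant, such that
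$$f(x_0)-\inf f\le1,\qquad \sup_x\|\nabla^jf(x)\|\le1\quad(2\le j\le p+1).$$
A point $x$ is *ε-critical* if $\|g(x)\|\le\varepsilon$. Let $N_p^n(\varepsilon)$ be the supremum, over $\mathcal F_p^n$, of the least number of steps in a $c$-admissible path from $x_0$ to an ε-critical point.

By (2.1), every admissible step from a point that is not ε-critical lowers $f$ by at least $\rho'c\,\varepsilon^2$. Any choice of steps therefore succeeds within $O(\varepsilon^{-2})$ iterations. The number $N_p^n(\varepsilon)$ measures the best choice.

## 3. Complexity Analysis for IRTR

We first show, in Section 3.1, that no admissible path can move quickly along a helical valley. We then show, in Section 3.2, that no function in $\mathcal F_p^n$ is harder by more than a constant factor.

### 3.1 *Lower Bounds*

The lower bounds need less than admissibility. We assume only that, for some $\beta\ge0$ and $c'>0$, each step satisfies
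$$\operatorname{pred}_x(\eta)\ge-\tfrac12\beta\,\|g(x)\|\,\|\eta\|^2,\tag{3.1}$$
$$\operatorname{ared}_x(\eta)\ge c'\,\|g(x)\|^2/L_f.\tag{3.2}$$
A $c$-admissible step satisfies these conditions with $\beta=0$ and $c'=\rho'c$. Set
$$C_0=400(1+\beta),\qquad \delta=\frac1{6C_0}.$$

Let $n\ge3$, and write $x=(u,z)\in\mathbb R^{n-1}\times\mathbb R$. Let $e(z)=(\cos z,\sin z,0,\dots,0)\in\mathbb R^{n-1}$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,4]$ and 0 on $[9,\infty)$.

**Definition 3.1 (Helical Valley)** A *profile* is a smooth, convex, nonnegative function ψ on $\mathbb R$ such that, for all $z$,
$$-\delta\le\psi'(z)<0,\qquad |\psi'(z+1)|\ge\tfrac13|\psi'(z)|.$$
The *helical valley* with profile ψ is
$$F(u,z)=V(u,z)+\psi(z),\qquad V(u,z)=\tfrac12\big(\|u\|^2+1\big)-\chi(\|u\|^2)\,u^Te(z).$$

Each derivative of $V$ of order at least two is bounded, independently of $n$. Put $w=u-e(z)$. The value $V$ is a convex combination of $\frac12\|w\|^2$ and $\frac12(\|u\|^2+1)$, and the latter is at least $\frac14\|w\|^2$. Hence
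$$V\ge\tfrac14\|w\|^2\ \text{ everywhere},\qquad V=\tfrac12\|w\|^2\ \text{ if }\|w\|\le1.\tag{3.3}$$

Where $\|w\|<1$ we have $\nabla F=\big(w,\ \psi'(z)-w^Te'(z)\big)$. The inner product of this vector with $(e'(z),1)$ is $\psi'(z)$. Therefore, at such points,
$$\max\Big\{\|w\|,\ \tfrac1{\sqrt2}|\psi'(z)|\Big\}\le\|\nabla F\|\le2\|w\|+|\psi'(z)|.\tag{3.4}$$

The next lemma contains the geometric obstruction. A decrease of the model keeps the step near a tangent line of the helix, while a decrease of $F$ keeps it near the helix. The lemma assumes no bound on the length of the step, so it also excludes jumps to later turns.

**LEMMA 3.1** Let $F$ be a helical valley, and let $x=(u,z)$ satisfy $\|w\|\le\delta$. Let $\eta=(v,s)$ satisfy (3.1) for $F$, and suppose that $F(x+\eta)\le F(x)$. Put
$$G=\|\nabla F(x)\|,\quad \sigma=|\psi'(z)|,\quad s_+=\max\{s,0\},\quad w^+=u+v-e(z+s).$$
Then
$$|s|<1,\qquad \|w^+\|<1,\qquad s^4\le2C_0^2\,(G^2+\sigma s_+).$$

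*Proof.* By (3.4), $\|w\|\le G\le3\delta$. Let $r=w+v-se'(z)$. Since $e''=-e$, the second-order Taylor polynomial of $F$ at $x$, evaluated at η, is
$$\tfrac12\|r\|^2+\tfrac12s^2\,w^Te(z)+\psi(z)+\psi'(z)s+\tfrac12\psi''(z)s^2.$$
Using (3.1) and $\psi''\ge0$, we obtain
$$\|r\|^2\le G^2+Gs^2+2\sigma s_++\beta G\big(\|v\|^2+s^2\big).$$
Now $\|v\|^2\le3(\|r\|^2+G^2+s^2)$ and $3\beta G\le\frac12$. It follows that
$$\|r\|^2\le3G^2+(2+8\beta)Gs^2+4\sigma s_+.\tag{3.5}$$

Convexity gives $\psi(z)-\psi(z+s)\le\sigma s_+$. Since $F$ does not increase, $V(x+\eta)\le\frac12G^2+\sigma s_+$. By (3.3),
$$\|w^+\|^2\le2G^2+4\sigma s_+.\tag{3.6}$$

On the other hand, $r-w^+=e(z+s)-e(z)-se'(z)$, so that
$$\|r-w^+\|^2=(1-\cos s)^2+(s-\sin s)^2\ge\tfrac1{25}\min\{s^4,s^2\}.$$
Here we used $1-\cos s\ge2s^2/\pi^2$ for $|s|\le\pi$, and $|s-\sin s|\ge|s|-1$ otherwise. Combining this with (3.5) and (3.6) yields
$$\min\{s^4,s^2\}\le50\big(\|r\|^2+\|w^+\|^2\big)\le C_0\big(G^2+Gs^2+\sigma s_+\big).\tag{3.7}$$

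If $|s|\ge1$, division by $s^2$ gives $1\le C_0(9\delta^2+4\delta)\le5C_0\delta<1$, which is impossible. Hence $|s|<1$, and (3.6) gives $\|w^+\|^2\le18\delta^2+4\delta<1$. Finally, insert $C_0Gs^2\le\frac12C_0^2G^2+\frac12s^4$ in (3.7) to obtain the bound on $s^4$. □

A path can lengthen its steps by staying above the floor of the valley. The decrease condition limits this in total.

**LEMMA 3.2** Let $F$ be a helical valley and let $b\in(0,\frac12]$. Assume that
$$\psi(0)\le\tfrac12\delta^2\qquad\text{or}\qquad\sup|\psi'|\le b\delta^2.\tag{3.8}$$
Let $x_k=(u_k,z_k)$ be a finite or infinite sequence with $x_0=(e(0),0)$. Suppose that its steps satisfy (3.1) for $F$, and that $F(x_k)-F(x_{k+1})\ge b\|\nabla F(x_k)\|^2$. Then, for every $k$,
$$\|\nabla F(x_k)\|\ge\frac{|\psi'(z_k)|}{\sqrt2},\qquad z_k\le k,\qquad z_k\le\Big(\frac{11\,C_0^2\,\psi(0)}{b}\Big)^{1/4}k^{3/4}.$$

*Proof.* Use the notation of Lemma 3.1 with subscripts, and write $F_k=F(x_k)$ and $V_k=V(x_k)$. Note that $0\le V_k\le F_k\le F_0=\psi(0)$.

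We show by induction that $\|w_k\|\le\delta$. We have $w_0=0$. If the bound holds at $k$, then Lemma 3.1 and (3.3) give $|s_k|<1$ and $V_{k+1}=\frac12\|w_{k+1}\|^2$. Under the first alternative in (3.8), $V_{k+1}\le\psi(0)\le\frac12\delta^2$. Under the second,
$$V_{k+1}\le V_k-bG_k^2+b\delta^2\le(\tfrac12-b)\|w_k\|^2+b\delta^2\le\tfrac12\delta^2.$$
This completes the induction. The first two assertions follow from (3.4) and $|s_k|<1$.

For the third, note that $\sum_{i<k}G_i^2\le\psi(0)/b$. If $s_i>0$, the definition of a profile gives
$$\sigma_is_i\le3\big(\psi(z_i)-\psi(z_{i+1})\big)\le3(F_i-F_{i+1})+3V_{i+1}.$$
Since $V_i\le\frac12G_i^2$ for $i<k$ and $V_k\le\psi(0)$, summation gives
$$\sum_{i<k}\sigma_i(s_i)_+\le6\psi(0)+\frac{3\psi(0)}{2b}\le\frac{9\psi(0)}{2b}.$$
Lemma 3.1 now yields $\sum_{i<k}s_i^4\le11C_0^2\psi(0)/b$. By Hölder's inequality, $z_k\le k^{3/4}\big(\sum_{i<k}s_i^4\big)^{1/4}$. □

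Our profiles are built from $\zeta(t)=\log(1+\exp(-t))$. This function is positive and convex, and each of its derivatives is bounded. From $\zeta'(t)=-1/(1+\exp t)$ we obtain
$$|\zeta'(t+1)|\ge\tfrac13|\zeta'(t)|\ \text{ for all }t,\qquad |\zeta'(t)|>\tfrac14\ \text{ for }t\le1.$$

**THEOREM 3.1 (LOWER BOUND)** Let $p\ge1$, $q=\min\{p,3\}$, $\beta\ge0$ and $c'>0$. There exist $\kappa,\varepsilon_0>0$, depending only on $p$, β and $c'$, with the following property. For every $n\ge3$ and $0<\varepsilon\le\varepsilon_0$, there is a pair $(f,x_0)\in\mathcal F_p^n$ such that every sequence from $x_0$ to an ε-critical point whose steps satisfy (3.1) and (3.2) has at least $\kappa\,\varepsilon^{-(q+1)/q}$ steps.

*Proof.* For $0<\alpha\le\delta$ and $Z\ge1$, the function $\psi(z)=\alpha Z\,\zeta(z/Z)$ is a profile. It satisfies $\psi(0)\le\alpha Z$ and $|\psi'|\le\alpha$. Moreover,
$$|\psi'(z)|/\sqrt2>\alpha/6\qquad\text{for }z\le Z.\tag{3.9}$$
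There is a constant $\Lambda\ge1$, depending only on $p$, such that all the corresponding valleys satisfy $\|\nabla^jF\|\le\Lambda$ for $2\le j\le p+1$. Put $b=\min\{c'/\Lambda,\frac12\}$.

For $0<\lambda\le1$, define
$$f(x)=\Lambda^{-1}\lambda^{p+1}F(x/\lambda),\qquad x_0=\lambda\,(e(0),0).$$
Then $\|\nabla^jf\|\le1$ for $2\le j\le p+1$, and $(f,x_0)\in\mathcal F_p^n$ provided that $\lambda^{p+1}\alpha Z\le1$.

Suppose that $\{x_k\}$ satisfies (3.1) and (3.2) for $f$. Then $\{x_k/\lambda\}$ satisfies (3.2) for $F$, and it satisfies (3.1) for $F$ with $\beta\lambda\le\beta$ in place of β. If (3.8) holds, Lemma 3.2 therefore applies to $x_k/\lambda=(u_k,z_k)$. We will arrange that $\lambda^p\alpha=6\Lambda\varepsilon$. By (3.9), the point $x_k$ can then be ε-critical only if $z_k>Z$.

For $p\in\{1,2\}$, take
$$\alpha=b\delta^2,\qquad \lambda=(6\Lambda\varepsilon/\alpha)^{1/p},\qquad Z=\lambda^{-(p+1)}.$$
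All the requirements hold for small ε, with the second alternative in (3.8). Since $z_k\le k$, an ε-critical iterate has
$$k>Z=\big(\alpha/(6\Lambda\varepsilon)\big)^{(p+1)/p}.$$

For $p\ge3$, take
$$\lambda=1,\qquad \alpha=6\Lambda\varepsilon,\qquad Z=\delta^2/(2\alpha).$$
All the requirements again hold for small ε, now with the first alternative in (3.8). The last bound of Lemma 3.2, together with $\psi(0)\le1$, shows that an ε-critical iterate has
$$k\ge\Big(\frac{b}{11C_0^2}\Big)^{1/3}\Big(\frac{\delta^2}{12\Lambda\varepsilon}\Big)^{4/3}.\qquad□$$

The function in Theorem 3.1 depends on ε. At the cost of a logarithmic factor, one function serves for all tolerances and all values of $c'$.

**THEOREM 3.2 (A SINGLE HARD FUNCTION)** For each $\beta\ge0$, there exist a point $x_0\in\mathbb R^3$ and a nonnegative $F\in C^\infty(\mathbb R^3)$, each of whose derivatives of order at least two is bounded, with the following property. For every $c'>0$ there is $\kappa>0$ such that every sequence from $x_0$ whose steps satisfy (3.1) and (3.2) for $F$ obeys
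$$\|\nabla F(x_k)\|\ge\frac{\kappa}{k^{3/4}(\log k)^2}\qquad\text{for all }k\ge2.$$

*Proof.* Let
$$\psi(z)=\frac{\delta^2}4\sum_{j\ge1}\frac{\zeta(z/2^j)}{j^2}.$$
The series converges locally uniformly, and each differentiated series converges uniformly. Thus ψ is a profile with bounded derivatives, and $\psi(0)\le\frac12\delta^2$. Keeping only the $j$th term gives
$$|\psi'(z)|\ge\frac{\delta^2}{16\,j^22^j}\qquad\text{for }z\le2^j.$$
Let $F$ be the corresponding valley, and let $x_0=(e(0),0)$. Lemma 3.2, with $b=\min\{c'/L_F,\frac12\}$, gives $z_k\le Ck^{3/4}$ for some $C=C(\beta,c')\ge1$. Choose the least $j\ge1$ with $2^j\ge Ck^{3/4}$, and apply the first assertion of that lemma. □

This function does not attain its infimum. The convergence theorem of Baker et al. (2008) does not require it to.

### 3.2 *Upper Bounds*

The objective of this section is to construct admissible paths whose lengths match Theorem 3.1. Most of the work concerns the exponent $4/3$. We show that a path of several steps can either be replaced by a shortcut along the line through its endpoints, or be continued along that line with a much larger decrease. An induction over length scales then finishes the construction.

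Until Theorem 3.3, we normalize $f$ so that
$$L_f=1,\qquad \|\nabla^3f\|\le1,$$
and we take $0<\varepsilon<1$. All unspecified constants depend only on $\rho'$. Put
$$\gamma=\tfrac14\rho'\varepsilon,\qquad \ell_0=a\sqrt\varepsilon.$$
The *gradient step* at $x$ is $-a\,g(x)$. By Lemma 2.1, it is $\frac a2$-admissible when $g(x)\ne0$, and its drop is at least $\frac34a\|g(x)\|^2$.

The first lemma is a variant of the usual argument behind $\varepsilon^{-3/2}$ bounds.

**LEMMA 3.3** If $\varepsilon<\|g(x)\|\le\sqrt\varepsilon$, there is an $\frac a2$-admissible step at $x$ that either ends at an ε-critical point, or has length $\ell_0$ and drop at least $\gamma\ell_0$.

*Proof.* Let η maximize $\operatorname{pred}_x(\eta)-\frac\varepsilon4\|\eta\|$ subject to $\|\eta\|\le\ell_0$. The gradient step is feasible, so the maximum is at least $\frac a2\|g(x)\|^2$. In particular, $\eta\ne0$ and $\operatorname{pred}_x(\eta)\ge\frac\varepsilon4\|\eta\|$. Moreover,
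$$|\operatorname{ared}_x(\eta)-\operatorname{pred}_x(\eta)|\le\tfrac16\|\eta\|^3\le\tfrac23a^2\operatorname{pred}_x(\eta)\le(1-\rho')\operatorname{pred}_x(\eta).$$
Hence η is $\frac a2$-admissible, with drop at least $\gamma\|\eta\|$. If $\|\eta\|<\ell_0$, stationarity gives $\|g(x)+\nabla^2f(x)\eta\|=\frac\varepsilon4$. In that case $\|g(x+\eta)\|\le\frac\varepsilon4+\frac12\ell_0^2\le\varepsilon$. □

We next consider functions of one variable. Call a step *strict* if its predicted decrease is positive and its ratio is greater than $\rho'$. A *chain* is a nonempty finite sequence of consecutive strict steps. If $P$ is a polynomial and $P'<0$ on $[t,t']$, then every sufficiently fine subdivision of this interval is a chain from $t$ to $t'$.

**LEMMA 3.4** Let $P(t)=A_1t+A_2t^2+A_3t^3$ be nonzero, with $P(1)\le0$. At least one of the following holds:

- (a) there is a chain from 0 to 1;
- (b) there is a chain from 0 to some τ with $P(\tau)<|\tau|P(1)$;
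- (c) $A_3<0$ and $P'<0$ on $[1,\infty)$.

*Proof.* Assume first that $A_1<0$. If $P'<0$ on $[0,1]$, then (a) holds. Otherwise, let $t_1\in(0,1]$ be the first zero of $P'$. There are two possibilities.

If $P'\ge0$ on $[t_1,1]$, then $P(t_1)/t_1\le P(t_1)\le P(1)$. The derivative of $P(t)/t$ at $t_1$ is $-P(t_1)/t_1^2>0$. Hence (b) holds for τ slightly smaller than $t_1$.

If instead $P'(t_2)<0$ for some $t_2\in(t_1,1]$, then $P'$ is not convex, so $A_3<0$. Concavity of $P'$ and $P'(t_2)<P'(t_1)$ then give (c).

Assume next that $A_1\ge0$ and $A_3<0$. Then $P'$ is strictly concave, $P'(0)\ge0$, and $\int_0^1P'\le0$. This forces $P'(1)<0$, and concavity gives (c).

Assume finally that $A_1\ge0$ and $A_3\ge0$. Since $P\ne0$ and $P(1)\le0$, we have $A_2<0$. The single step from 0 to any $\tau<0$ has predicted decrease $A_1|\tau|+|A_2|\tau^2>0$ and ratio at least 1. Also, $P(\tau)/|\tau|\to-\infty$ as $\tau\to-\infty$. Hence (b) holds. □

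The next lemma transfers this alternative to $f$. In its case (A), the drop per unit span is at least that of the given pair of points, with no loss of a constant factor. This is what allows the lemma to be iterated.

**LEMMA 3.5 (SHORTCUT OR ESCAPE)** There exist $Q_0\ge2$, an integer $M\ge1$, and $c_*\in(0,\frac a2]$, depending only on $\rho'$, with the following property. Assume also that $f\in C^4$ and $\|\nabla^4f\|\le1$. Let $y=x+h$, and suppose that
$$d=f(x)-f(y)>0,\qquad \max\{\|g(x)\|^2,\|g(y)\|^2\}\le\frac{3d}a,\qquad Q=\frac d{\|h\|^4}\ge Q_0.$$
Then at least one of the following holds.

- (A) There is a $c_*$-admissible path of at most $M$ steps from $x$ to a point $x+\tau h$, with $|\tau|\le M$ and drop at least $d\max\{|\tau|,1/M\}$.
- (B) There is a $c_*$-admissible path from $y$ with at most $M\log Q$ steps and drop at least $d\,Q^3/M$.

*Proof.* Let $P_0$ be the cubic Taylor polynomial at 0 of $t\mapsto f(x+th)-f(x)$. Then $P_0(1)\le-d+\|h\|^4\le-d/2$. Let $\|\cdot\|_1$ denote the sum of the absolute values of the coefficients, and put $\nu=\|P_0\|_1\ge d/2$. Define
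$$P=\frac{P_0}\nu,\qquad \varphi(t)=\frac{f(x+th)-f(x)}\nu.$$
The polynomial $P$ belongs to the compact set $S$ of polynomials of degree at most three with $P(0)=0$, $P(1)\le0$ and $\|P\|_1=1$. By Taylor's theorem,
$$|\varphi^{(i)}(t)-P^{(i)}(t)|\le\frac2Q\,|t|^{4-i},\qquad i=0,1,2.\tag{3.10}$$

We also need a bound on the full gradient along the line. The error formula for linear interpolation gives, for all real $t$,
$$\|g(x+th)-(1-t)g(x)-t\,g(y)\|\le\tfrac12|t(t-1)|\,\|h\|^2.$$
Write $\bar t=\max\{1,|t|\}$. Then $\|g(x+th)\|\le3\bar t\sqrt{3d/a}+\bar t^{\,2}\sqrt{d/Q}$, and so
$$\|g(x+th)\|^2\le C_1\nu\,\bar t^{\,3}\quad\text{for }|t|\le Q,\qquad C_1=4(27/a+1).\tag{3.11}$$
For steps along the line, the predicted and actual decreases of $f$ are ν times those of φ. By (3.11), a strict step of φ that starts at $|t|\le Q$ and has predicted decrease at least $\kappa\bar t^{\,3}$ is therefore $(\kappa/C_1)$-admissible for $f$.

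By compactness, it suffices to find, for each $P_*\in S$, constants that work for all $P$ in some neighborhood of $P_*$. We then pass to a finite subcover and take the largest $Q_0$, the largest $M$ and the smallest $c_*$. Apply Lemma 3.4 to $P_*$.

In cases (a) and (b), fix the chain. Its strictness, and the inequality in (b), are finitely many strict inequalities in the values and first two derivatives at finitely many fixed points. By (3.10), they hold for φ when $P$ is near $P_*$ and $Q$ is large, and the predicted decreases stay bounded away from zero. The chain thus gives an admissible path for $f$, with a uniform constant, whose drop is at least a fixed multiple of $\nu\ge d/2$. In case (a), $\tau=1$ and the drop is exactly $d$. In case (b), the inequality $\varphi(\tau)<|\tau|\varphi(1)$ says that the drop exceeds $|\tau|d$. This proves (A).

In case (c), there is $\kappa\in(0,1]$ such that $P_*'(t)\le-3\kappa t^2$ for $t\ge1$. Suppose that $\|P-P_*\|_1\le\kappa/3$, and that $Q$ is so large that $T=\kappa Q/2\ge4$. By (3.10),
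$$\varphi'(t)\le-\kappa t^2,\qquad |\varphi''(t)|\le7t\qquad(1\le t\le T).$$
Let $\theta=a\kappa/7$. Starting from $t=1$, take the steps $t\to(1+\theta)t$ for as long as they end in $[1,T]$.

For one such step, put $W=-\varphi'(t)\,\theta t\ge\kappa\theta t^3$. The predicted and actual decreases both differ from $W$ by at most $7\theta^2t^3\le aW$. The ratio is therefore at least $(1-a)/(1+a)>\rho'$, and the predicted decrease is at least $\frac12\kappa\theta t^3$. Hence all these steps are admissible with a uniform constant.

There are at most $\log Q/\log(1+\theta)$ steps, and the last one ends at a point $t\ge T/2$. The drop is at least
$$\nu\int_1^{T/2}\kappa t^2\,dt,$$
which is at least a fixed multiple of $d\,Q^3$. This proves (B). □

We now set up the induction. Put
$$R=4M^2,\qquad K=RM+2,\qquad \ell_j=(4M)^j\ell_0.$$
Let $J$ be the least integer $j\ge0$ such that $\gamma/(256\,\ell_j^3)<Q_0$. Then $J\le C\log(2/\varepsilon)$, and
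$$\ell_J>\Big(\frac\gamma{256\,Q_0}\Big)^{1/3},\qquad \frac\gamma{256\,\ell_j^3}\ge\max\{Q_0,\,J-j\}\quad(0\le j<J).\tag{3.12}$$
Hence there is $\mu>0$, depending only on $\rho'$, such that
$$\mu\varepsilon^{4/3}\le\min\Big\{\frac{3a\varepsilon}{4(1+KJ)},\ \frac{\gamma^{4/3}}{M(K+M)},\ \frac{\gamma\ell_J}{RM}\Big\}.\tag{3.13}$$

**LEMMA 3.6** Assume also that $f\in C^4$ and $\|\nabla^4f\|\le1$. For every $0\le j\le J$ and every $x$, there is a $c_*$-admissible path from $x$ of one of the following types.

- (I) It has at most $M$ steps, span $\ell\le\ell_j$, and drop at least $\gamma\max\{\ell,\ \ell_j/R\}$.
- (II) It has $N\ge1$ steps and drop at least $\mu\varepsilon^{4/3}\big(N+K(J-j)\big)$.
- (III) It has at most $Kj+1$ steps and ends at an ε-critical point.

*Proof.* Two kinds of points are settled at every level $j$. If $\|g(x)\|\le\varepsilon$, the empty path has type (III). If $\|g(x)\|>\sqrt\varepsilon$, the gradient step has type (II), by the first bound in (3.13). At all other points, Lemma 3.3 proves the assertion for $j=0$.

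Assume the assertion at a level $j<J$. Starting from $x$, build a path from the following pieces:

1. one gradient step;
2. paths of type (I) at level $j$, until their combined drop is at least $\gamma\ell_j$;
3. one more gradient step.

The second stage uses at most $R$ pieces, so the whole path has at most $K$ steps.

Suppose that some piece is due to begin at a point that has a path of type (II) or (III) at level $j$. Append that path instead and stop. At most $K$ steps precede it, so the result has the same type at level $j+1$.

Otherwise, every piece begins at a point that satisfies $\varepsilon<\|g\|\le\sqrt\varepsilon$ and has a path of type (I). The construction can then be completed. Let it end at $y=x+h$ with drop $d$. We check the hypotheses of Lemma 3.5.

Every piece has drop at least γ times its span. The two gradient steps have length at most $\ell_0$. In the second stage, the last piece has span at most $\ell_j$. The earlier pieces have combined drop less than $\gamma\ell_j$, and hence combined span less than $\ell_j$. Therefore
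$$\|h\|\le4\ell_j,\qquad d\ge\gamma\max\{\|h\|,\ell_j\}.\tag{3.14}$$
By (3.12), $Q=d/\|h\|^4\ge\max\{Q_0,J-j\}$.

The first gradient step shows that $\|g(x)\|^2\le4d/(3a)$. The same bound holds at the start of the last gradient step. That step multiplies the norm of the gradient by at most $1+a\le\frac32$, so $\|g(y)\|^2\le3d/a$. Lemma 3.5 thus applies.

In case (A), discard the path just built and use the one that the lemma supplies. Its span is $\ell=|\tau|\|h\|\le4M\ell_j=\ell_{j+1}$. By (3.14), its drop is at least $|\tau|d\ge\gamma\ell$, and also at least $\gamma\ell_j/M=\gamma\ell_{j+1}/R$. It has type (I) at level $j+1$.

In case (B), append the path that the lemma supplies. The total number $N$ of steps satisfies
$$N+K(J-j-1)\le M\log Q+K(J-j)\le(K+M)Q.$$
By (3.14), $d\,Q^{1/3}=(d/\|h\|)^{4/3}\ge\gamma^{4/3}$. The drop is therefore at least $d\,Q^3/M\ge\gamma^{4/3}Q/M$. By the second bound in (3.13), the path has type (II) at level $j+1$. □

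We now remove the normalization.

**THEOREM 3.3 (UPPER BOUND)** For each $\rho'\in(0,1)$, there exist $c_*,C>0$ with the following property. Let $n,p\ge1$, $q=\min\{p,3\}$, $0<\varepsilon<1$ and $(f,x_0)\in\mathcal F_p^n$. Then some $c_*$-admissible path from $x_0$ reaches an ε-critical point in at most $C\varepsilon^{-(q+1)/q}$ steps.

*Proof.* For $q=1$, repeat the step of Lemma 2.1 with $t=a$.

For $q\ge2$, write $L=L_f\le1$ and replace $f$ by $\tilde f(x)=f(\lambda x)/(L\lambda^2)$. Take $\lambda=L$ if $q=2$, and $\lambda=\sqrt{L/2}$ if $q=3$. Admissibility is preserved, and $L_{\tilde f}=1$. The tolerance becomes $\tilde\varepsilon=\varepsilon/(L\lambda)\ge\varepsilon$, and the initial gap is at most $E=1/(L\lambda^2)$. In both cases,
$$E\,\tilde\varepsilon^{-(q+1)/q}\le2\,\varepsilon^{-(q+1)/q}.\tag{3.15}$$
If $\tilde\varepsilon\ge1$, every gradient step before termination has drop at least $\frac34a\tilde\varepsilon^2\ge\frac34a\tilde\varepsilon^{(q+1)/q}$, and (3.15) gives the result. Assume therefore that $\tilde\varepsilon<1$.

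If $q=2$, then $\|\nabla^3\tilde f\|\le1$. Use the gradient step when the gradient norm exceeds $\sqrt{\tilde\varepsilon}$, and Lemma 3.3 otherwise. Every step except possibly the last has drop at least $\frac14\rho'a\,\tilde\varepsilon^{3/2}$. The result follows from (3.15).

If $q=3$, then $\|\nabla^4\tilde f\|\le\frac12$. For unit vectors $u$ and $v$, the function $\omega(t)=\nabla^2\tilde f(x+tu)[v,v]$ satisfies $|\omega|\le1$ and $|\omega''|\le\frac12$. Hence
$$|\omega'(0)|\le\tfrac14|\omega(2)-\omega(-2)|+\tfrac12\le1,$$
so $\|\nabla^3\tilde f\|\le1$ and Lemma 3.6 applies.

Use that lemma repeatedly at level $J$. Paths of types (I) and (II) are nonempty, and their drop is at least $\mu\tilde\varepsilon^{4/3}$ times their number of steps. For type (I), this is the third bound in (3.13). Since $\tilde f$ is bounded below, a path of type (III) eventually occurs. The total number of steps is at most
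$$\frac{E}{\mu\,\tilde\varepsilon^{4/3}}+KJ+1.$$
The result follows from (3.15) and $J\le C\log(2/\tilde\varepsilon)\le C\log(2/\varepsilon)$. □

Theorems 3.1 and 3.3 together give the main result.

**COROLLARY 3.1 (OPTIMAL ITERATION COUNT)** Let $\rho'\in(0,1)$, $0<c\le c_*(\rho')$ and $n\ge3$. As $\varepsilon\to0$,
$$N_p^n(\varepsilon)=\begin{cases}\Theta(\varepsilon^{-2}),&p=1,\\ \Theta(\varepsilon^{-3/2}),&p=2,\\ \Theta(\varepsilon^{-4/3}),&p\ge3.\end{cases}$$
The implied constants do not depend on $n$.

## 4. Applications

In this section, we list some methods to which the lower bounds apply. We then compare the best admissible path with the path obtained by solving the IRTR subproblem exactly.

### 4.1 *Methods Covered by the Lower Bounds*

Conditions (3.1) and (3.2) concern only the steps that are taken. They place no restriction on the inner solver, the preconditioner, the use of memory or randomness, or the number of evaluations. In particular, Theorem 3.2 applies to the following methods.

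1. **IRTR with the Newton model**, under the decrease condition of (Baker et al., 2008, Theorem 3.3). The conclusion $\|g(x_k)\|\to0$ of that theorem cannot be strengthened to $O(k^{-s})$ for any $s>3/4$, even along a subsequence, however the subproblem is solved.

2. **IRTR with inexact Hessians**, under the same decrease condition, when the model Hessians $H_k$ are bounded and satisfy $\|H_k-\nabla^2f(x_k)\|\le\beta\|g(x_k)\|$. This is the accuracy assumed for fast local convergence in (Baker et al., 2008, Theorem 3.5). A step that decreases such a model satisfies (3.1).

3. **Classical trust-region methods** with the Newton model, a positive acceptance threshold and a fixed fraction of Cauchy decrease, provided that the radius at accepted steps is at least a fixed multiple of $\|g(x_k)\|$.

4. **Cubic regularization** with exact Hessians, bounded regularization weights, and the usual Cauchy condition and acceptance test. Its steps decrease the Newton model. Condition (3.2) holds because the gradient is bounded on the initial sublevel set.

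For $p\ge4$, the regularized Taylor method of degree $p$ of Birgin et al. (2017) finds an ε-critical point of the function in Theorem 3.2 in $O(\varepsilon^{-(p+1)/p})$ iterations. It is therefore polynomially faster on that function than every method in this list.

### 4.2 *Exact Model Minimization*

The IRTR subproblem asks for a minimizer of the model over the implicit trust region. That choice can require order $\varepsilon^{-2}$ iterations for every $p$. The following example uses the mechanism of the slow Newton example of Cartis et al. (2010); see also the Newton chain in arXiv:2612.08428. We include it only for comparison with Theorem 3.3.

Let $0<\varepsilon\le1$ and $N=\lceil\varepsilon^{-2}\rceil$. Choose a smooth function ϑ such that
$$\vartheta(k)=-\tfrac52k,\qquad \vartheta'(k)=-1,\qquad \vartheta''(k)=1+\pi^2\qquad(k=0,\dots,N).$$
We take it to be a fixed 1-periodic function plus $-\frac52z$, with the linear part smoothly made constant between $N+1$ and $N+2$. Define on $\mathbb R^2$
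$$f(u,z)=\tfrac12u^2-\varepsilon\,\chi(u^2)\,u\cos\pi z+\varepsilon^2\vartheta(z).$$
At $x_k=\big((-1)^{k+1}\varepsilon,\ k\big)$, for $0\le k<N$, we have
$$g(x_k)=\big(2(-1)^{k+1}\varepsilon,\ -\varepsilon^2\big),\qquad \nabla^2f(x_k)=\operatorname{diag}(1,\varepsilon^2).$$
The Newton step leads to $x_{k+1}$, and its predicted and actual decreases both equal $\frac52\varepsilon^2$. It is therefore the unique solution of the subproblem for every $\rho'\in(0,1)$. The gradient norm stays above $2\varepsilon$ for $N$ iterations.

The initial gap and each derivative of order at least two are bounded independently of ε. Dividing $f$ by a constant that depends only on $p$ thus gives a pair in $\mathcal F_p^2$. For $p\ge3$, exact model minimization takes order $\varepsilon^{-2}$ steps on this pair, although an admissible path with $O(\varepsilon^{-4/3})$ steps exists.

## 5. Concluding remarks

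We determined the order of the best iteration count available to the implicit trust-region method in $\mathbb R^n$, $n\ge3$, with the Newton model and a Cauchy-type decrease condition whose constant is small. Additional smoothness helps up to a Lipschitz third derivative and no further. The lower bounds hold for every positive constant, and they are not caused by a lack of information about the function.

The upper bound for $p\ge3$ is an existence result. Its proof builds and discards many trial paths, and we make no claim about the work needed to find the short one. It also uses straight lines, so it does not extend directly to general retractions.

Two further questions remain open. The helix needs three dimensions, and we do not know the optimal count in the plane. We also do not know the optimal count if the steps need only decrease the model and pass the ratio test. In that case, the construction for $p\ge3$ still gives a lower bound of order $\varepsilon^{-1}$, because its proof of $z_k\le k$ uses only (3.1) and the monotonicity of $F$.
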